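# Robust Sequential Submodular Optimization under Constraints Across Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batteries, quotas and vehicle dynamics make each selection of sensors restrict the later ones. We study robust sequential submodular maximization under such constraints. At each of $T$ steps a defender selects at most $\alpha_t$ elements, and an adaptive attacker removes at most $\beta_t\le\beta$ of them. Our guarantees hold for every monotone submodular objective, do not involve curvature, and compare against the optimal adaptive policy.

For $m$ linear budgets, each large relative to one step's consumption, we give a policy whose approximation factor is logarithmic in $m(\beta+1)$ and independent of $T$. It runs in polynomial time if $\alpha_t=\beta_t+1$ or if the $\alpha_t$ are bounded. When $\beta\to\infty$, $\ln m=o(\beta)$, and a step consumes an $o(1/\ln(m\beta))$ fraction of each budget, the factor is $(1+o(1))\ln(m\beta)$. No policy making subexponentially many evaluations does asymptotically better.

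For an arbitrary matroid and any $\alpha_t$, we achieve $3(\beta+1)$ in polynomial time and prove a lower bound of $\beta+1$. For motion on a graph, we achieve $O((\beta+1)\log T)$ in quasi-polynomial time. These last two algorithms also certify their value over the whole horizon before any failure occurs.

## I. Introduction

In many sensing systems, a resource used now is unavailable later.

- *Sensor scheduling on batteries.* Each sensor can be activated only a limited number of times, and a jammed activation still drains it. At which steps should it be used?
- *Data collection under quotas.* Robots report through gateways with nested traffic quotas. Which reports should be sent if some will be blocked?
- *Mobile sensing.* A vehicle's position determines which sensors it can reach next. Which route is most informative under attack?

Tzoumas, Jadbabaie and Pappas [1] introduced *Robust Sequential submodular Maximization* (RSM) with a separate cardinality constraint at each step. They asked for an extension to general constraints, including matroids, with a view to robot planning. We study this extension:

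$$
\begin{aligned}
f^\star=\ &\max_{A_1\subseteq V_1}\min_{B_1\subseteq A_1}\cdots\max_{A_T\subseteq V_T}\min_{B_T\subseteq A_T} f\Big(\bigcup_t (A_t\setminus B_t)\Big)\\
&\text{s.t. } |A_t|\le\alpha_t,\quad |B_t|\le\beta_t,\quad (A_1,\dots,A_T)\in\mathcal C .
\end{aligned}\tag{1}
$$

The finite sets $V_t$ are disjoint, with union $V$. The function $f:2^V\to\mathbb R$ is non-decreasing and submodular, has $f(\emptyset)=0$, and is given by an evaluation oracle. We write $\beta=\max_t\beta_t$, $f(X\mid Y)=f(X\cup Y)-f(Y)$, and $u(X)=\sum_{v\in X}u(v)$ for a vector $u$.

We consider three kinds of constraint $\mathcal C$.

- **Budgets.** Given $a_1,\dots,a_m\in\mathbb R_+^V$, we require $a_i(\bigcup_tA_t)\le1$ for every $i$. The *granularity* $\varepsilon$ is the largest $a_i(A)$ over all $i$, $t$, and $A\subseteq V_t$ with $|A|\le\alpha_t$.
- **Matroid.** The set $\bigcup_tA_t$ must be independent in a matroid given by an oracle.
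- **Motion.** The defender follows a path from a start node through an explicit graph with layers $0,\dots,T$. Each arc entering layer $t$ is labelled with the selection $A_t$ that it makes. Every node and arc lies on a complete path.

A *policy* chooses each $A_t$ after seeing the earlier removals. It has *factor* $R$ if it obtains at least $f^\star/R$ against every attacker, in expectation if it is randomized.

A *schedule* is a feasible sequence $A=(A_1,\dots,A_T)$ fixed in advance. We write $w(A)$ for its value after worst-case removals. A *certificate with factor $R$* is a schedule $A$ and a number $L$ such that

$$L\le w(A)\le f^\star\le RL.$$

The algorithm RAM of [1] does not account for future attacks. Under constraints across time this is no longer possible. To decide whether to save a resource, the defender must estimate its later worth after attack, and even one step of that estimate is NP-hard to compute exactly. We determine how accurately the estimate can be made and how much its inaccuracy costs.

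**Related work in combinatorial optimization.** Without failures, the greedy algorithm has factor 2 for one matroid and 3 for two [2], and recursive greedy has a logarithmic factor for paths [11]. Worst-case removals with $T=1$ are studied in [3], [4] and, for matroids, in [5]. The bounds in [5] include a curvature-free term of order $1/(\beta+1)$. We know of no earlier guarantee for (1) with $T>1$ under the three constraints above.

Several of our tools have earlier sources.

- Attacking a fixed schedule is a covering problem with submodular cost. Our rehearsal attacker is a variant of the online covering algorithm of Koufogiannakis and Young [6], expressed through Edmonds' polymatroid rank [9]. See also [7].
- Exponential prices come from Awerbuch, Azar and Plotkin [10]. Our recursion for motion extends that of Chekuri and Pál [11] to two players.
- The lower bounds use a hidden-set function in the style of Svitkina and Fleischer [12], and the random stopping times of online search [13]. Theorem 5(d) is a close relative of the covering lower bounds in [7], [8].

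**Related work in control.** Schlotfeldt et al. [14] plan robot trajectories against attacks with a receding horizon and obtain curvature-dependent bounds. Hwang et al. [15] add connectivity requirements to resilient coordination. See [16] for a survey.

**Contributions.**

- *Budgets.* For small granularity, we achieve a factor logarithmic in $m(\beta+1)$. Its leading constant is optimal when $\beta\to\infty$ and $\ln m=o(\beta)$. The running time is polynomial if $\alpha_t=\beta_t+1$ or the $\alpha_t$ are bounded (Theorem 2 and Corollary 6).
- *Matroids.* The best polynomial-time factor lies between $\beta+1$ and $3(\beta+1)$ (Theorems 3 and 5).
- *Motion.* We achieve $O((\beta+1)\log T)$ in quasi-polynomial time. Linear dependence on $\beta$ is necessary (Theorems 4 and 5).
- *Pre-failure certificates.* For the original RSM problem we certify the whole horizon within $2(\beta+1)$, or within $\beta+2$ if $\alpha_t=\beta_t+1$. No factor below $\beta+1$ is possible with subexponentially many evaluations.

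**Comparison with the results in [1].** For $T>1$ and curvature $\kappa_f$, RAM is guaranteed the fraction $(1-\kappa_f)^4$ of the optimum. It has no factor depending only on $\beta$. For example, let $\alpha_t=2$ and $\beta_t=1$. Let each $V_t$ contain one element covering a common target of weight 2, and two elements covering private targets of weight 1. RAM always selects the first element and can be held to value 2, whereas $f^\star\ge T$.

Also, the pre-failure bounds of [1] look one step ahead, and their accuracy is not bounded in advance. Ours cover the whole horizon with a stated factor.

**Organization of the rest of the paper.** Section II gives the algorithms and Section III their guarantees. Section IV discusses applications, and Section V concludes. The proofs are in the appendix.

## II. Algorithms: Rehearsal and Pricing

### A. Intuitive description

*a) A bundle always leaves a survivor.* A *bundle* is a set of $\beta_t+1$ elements of one $V_t$. We credit each member of a bundle with the contribution of its weakest member. One of these credits survives any attack, so at least a $1/(\beta+1)$ fraction of all credit is guaranteed.

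*b) Rehearsal gives a coarse forecast.* The credits define an efficient attacker that is within a factor $\beta+1$ of the worst one on every schedule. Playing against it offline estimates $f^\star$.

*c) Prices reduce the error to its logarithm.* In the real run, each resource has a price that grows exponentially with its use. The forecast is needed only to set the initial price.

### B. Step-by-step description

For $u\in\mathbb R_+^V$, define

$$
g_u(X)=f(X)+u(V\setminus X),\qquad \rho(u)=\min_{X}g_u(X),\qquad s_u(v)=\min_{X\ni v}g_u(X)-\rho(u).
$$

We call $s_u(v)$ the *slack* of $v$. To *credit* a bundle $C$ whose members all have positive slack, compute its *level* $y=\min_{v\in C}s_u(v)$ and replace $u$ by $u+y\mathbf 1_C$.

**Algorithm 1 (rehearsal attacker).** Start with $u=0$. On receiving $A_t$:

1. While more than $\beta_t$ elements of $A_t$ have positive slack, credit the first $\beta_t+1$ of them in a fixed order.
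2. Remove the elements of $A_t$ that still have positive slack.

For budgets, let $c>2$ be the solution of

$$e^c=16c^2m(\beta+1).\tag{2}$$

Then $c>6$, and $c=(1+o(1))\ln(m(\beta+1))$ as $m(\beta+1)\to\infty$.

The policy $\mathrm{Price}(z)$ maintains the set $S$ of survivors and the used fraction $\ell_i$ of each budget. If some $\ell_i>1-\varepsilon$ at the start of a step, it *halts* and selects nothing further. Otherwise it sets $p_i=(z/m)e^{c\ell_i}$ and selects $A\subseteq V_t$, $|A|\le\alpha_t$, maximizing

$$
G_t(A)-\sum_i p_i\,a_i(A),\qquad\text{where }G_t(A)=\min_{B\subseteq A,\ |B|\le\beta_t}f(A\setminus B\mid S).\tag{3}
$$

**Algorithm 2 (Rehearse and Price, RAP).**

1. Compute the largest value $g$ that one selection guarantees on its own. If $g=0$, select nothing.
2. For $z=2^{k-1}g$, $k=0,\dots,\lfloor\log_2T\rfloor$, simulate $\mathrm{Price}(z)$ against Algorithm 1. Let $L$ be the largest resulting value divided by $\beta+1$.
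3. Run $\mathrm{Price}(L/c)$ against the real attacker.

**Algorithm 3 (bundle greedy, for a matroid).** Start with $A=\emptyset$ and $u=0$.

1. Among bundles $C$ for which $A\cup C$ is independent and respects every $\alpha_t$, find one whose minimum slack is largest.
2. If this slack is positive, credit $C$, add it to $A$, and repeat.
3. Otherwise, or if no such bundle exists, return $A$ and the sum $L$ of all levels.

**Algorithm 4 (recursive rehearsal, for motion).** Fix $\eta\in(0,1)$. Run Algorithm 1 afresh on each arc label, and let $\hat g$ be the largest surviving value. If $\hat g=0$, return any path and $L=0$. Otherwise set $\delta=\eta\hat g/((\beta+1)T)$.

The routine $\mathrm{Plan}(I,h,\varphi)$ takes an interval $I$ of steps, a play $h$ against Algorithm 1 up to the start of $I$, and a bonus $\varphi\ge0$ on the nodes at the end of $I$. It extends $h$ through $I$. Let $H$ be the survivors of $h$, and let $d=1+\lceil\log_2|I|\rceil$.

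1. If $|I|=1$, try every available arc against Algorithm 1. Return the one maximizing $f(X\mid H)+\varphi(x')$, where $X$ is its surviving set and $x'$ its end node.
2. Otherwise split $I$ into consecutive intervals $I_1,I_2$ of length at most $\lceil|I|/2\rceil$. Set $\psi\equiv|I_2|\hat g+\max\varphi$ on the middle layer.
3. Call $\mathrm{Plan}(I_1,h,\psi)$. It returns a play $h'$ with new survivors $X$ and end node $x'$.
4. Call $\mathrm{Plan}(I_2,h',\varphi)$. It returns a play $h''$ with new survivors $Y$ and end node $x''$.
5. Set $\zeta=f(X\mid H)+(d-1)f(Y\mid H\cup X)+\varphi(x'')+(|I_2|-1)\delta$.
6. If $\zeta<\psi(x')-\delta$, set $\psi(x')=\zeta$ and go to step 3. Otherwise return $h''$.

Call Plan on the whole horizon with $\varphi=0$. Return its path, and its surviving value divided by $\beta+1$ as $L$.

### C. Running time

Oracle calls and arithmetic on reals count as single operations.

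**Proposition 1.** *Let $n$ be the input size. Algorithms 1 and 3 take polynomial time. RAP takes polynomial time if $\alpha_t=\beta_t+1$ for all $t$, and time $n^{O(\max_t\alpha_t)}$ in general. Algorithm 4 takes time $(n/\eta)^{O(1+\log T)}$.*

## III. Suboptimality Guarantees

### A. A priori bound for budgets

**Theorem 2 (Budgets).** *Let $c$ satisfy (2), and suppose $\varepsilon\le1/c$. Then RAP respects all budgets, and against every attacker it obtains at least*

$$\frac{f^\star}{(c+3)\,e^{c\varepsilon}}.$$

The factor does not depend on the horizon, the number of elements, or the range of values of $f$.

### B. Pre-failure certificates

**Theorem 3 (Matroids).** *For any $\alpha_t$ and $\beta_t$, Algorithm 3 returns a certificate with the following factor.*

| | Arbitrary $\alpha_t$ | $\alpha_t=\beta_t+1$ for all $t$ |
|---|---|---|
| Any matroid | $3(\beta+1)$ | $2\beta+3$ |
| No constraint across time | $2(\beta+1)$ | $\beta+2$ |

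At $\beta=0$ these are the classical factors of [2]. The proof also gives an attacker, described by one fixed priority list, that holds every adaptive policy to the certified upper bound.

**Theorem 4 (Motion).** *For any $\alpha_t$ and $\beta_t$, Algorithm 4 returns a certificate with factor*

$$\frac{(\beta+1)(1+\lceil\log_2T\rceil)}{1-\eta}.$$

### C. Tightness and optimality

The lower bounds need no complexity assumption. They allow randomization, unlimited computation, and $2^{o(|V|)}$ evaluations of $f$, made at any time and on any subsets of $V$. The horizon grows while $\beta$ and $m$ are held fixed.

**Theorem 5 (Lower bounds).** *The following hold for such algorithms, even if $\beta_t=\beta\ge1$ and $\alpha_t=\beta+1$ for all $t$.*

*(a) Under $m$ budgets of arbitrarily small granularity, every policy has factor at least $(1-o(1))\ln(m(\beta+1))$. Here $o(1)$ refers to $\beta\to\infty$ with $\ln m=o(\beta)$.*

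*(b) No policy has a factor below $\beta+1$ for all partition matroids. The same holds for motion constraints.*

*(c) Under one budget of arbitrarily small granularity, no algorithm that fixes its schedule in advance has a factor below $\beta+1$.*

*(d) Let $R<\beta+1$. Even with no constraint across time, no algorithm finds $L$ with $L\le f^\star\le RL$ with probability at least $2/3$ on every instance.*

Proposition 1, Theorem 2 and Theorem 5(a) give the following.

**Corollary 6.** *Let $\alpha_t=\beta_t+1$, $\beta\to\infty$, $\ln m=o(\beta)$, and $\varepsilon\ln(m\beta)\to0$. The optimal polynomial-time factor under $m$ budgets of granularity at most $\varepsilon$ is $(1+o(1))\ln(m\beta)$.*

With one budget, observing the failures therefore improves the attainable factor from at least $\beta+1$ to about $\ln\beta$.

Theorem 4 applies to a robot team through the graph of joint positions, whose size is exponential in the number of robots. A compact description of the team makes the problem much harder.

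**Proposition 7 (Teams).** *Suppose each robot has its own motion graph, and $A_t$ is the union of the robots' arc labels. Unless NP has quasi-polynomial-time algorithms, no deterministic quasi-polynomial-time policy has a polylogarithmic factor. This holds even for $\beta_t=1$ and $f(S)=|S|$.*

## IV. Applications

Consider a linear Gaussian system with independent sensor noises. Let $\Sigma(S)\succ0$ be the error covariance of the state trajectory given the measurements $S$. Then $f(S)=\log\det\Sigma(\emptyset)-\log\det\Sigma(S)$ is non-decreasing and submodular. Up to a constant, it is the navigation objective of [1].

### A. Sensor scheduling on batteries

Suppose each of $m$ sensors can be activated $b$ times. This is a partition matroid, so Theorem 3 gives factor $3(\beta+1)$ for every $b$. It is also a system of $m$ budgets with granularity $1/b$. For $b\ge c$, Theorem 2 gives factor $(c+3)e^{c/b}$. Neither bound depends on the dynamics, the noise levels or the mission length.

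### B. Informative routes under jamming

Let the nodes be a vehicle's positions at each time, and label each move with the measurements requested along it. Theorem 4 returns a route and a number $L$ before departure. Every admissible attack then leaves $\log\det\Sigma\le\log\det\Sigma(\emptyset)-L$. No replanning policy can guarantee a reduction larger than $O((\beta+1)\log T)\cdot L$.

## V. Conclusion

The value of RSM can be forecast efficiently within a factor of order $\beta+1$, and no better. Under general matroid and motion constraints, a policy must lose a factor of this order. Under a moderate number of large budgets, a policy that observes failures loses only a logarithmic factor.

The constant between 1 and 3 for matroids remains open. We also do not treat non-submodular objectives, observability requirements on the surviving sensors, or failures that alter the vehicle's motion.

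## Appendix A: Preliminary lemmas

**Lemma 8.** *Let $u\in\mathbb R_+^V$, $v\in V$ and $y\ge0$.*

*(i) $\rho(u+y\mathbf 1_v)=\rho(u)+\min\{y,s_u(v)\}$. If $y=s_u(v)$, the new slack of $v$ is zero.*

*(ii) If $u\le u'$, then $s_{u'}(v)\le s_u(v)$.*

*(iii) Every $O\subseteq V$ satisfies $f(O)\le u(V)+\sum_{v\in O}s_u(v)$.*

*Proof.* (i) Adding $y\mathbf 1_v$ leaves $g_u(X)$ unchanged if $v\in X$, and raises it by $y$ otherwise. Take the minimum over each of the two classes.

(ii) Let $X$ minimize $g_u$ among sets containing $v$, and let $Y$ minimize $g_{u'}$. Submodularity of $f$ and $u\le u'$ give

$$g_{u'}(X\cup Y)+g_u(X\cap Y)\le g_u(X)+g_{u'}(Y).$$

Hence $s_{u'}(v)\le g_{u'}(X\cup Y)-g_{u'}(Y)\le g_u(X)-g_u(X\cap Y)\le s_u(v)$.

(iii) Assume $O\ne\emptyset$. The function $g_u-\rho(u)$ is non-negative and submodular, hence subadditive. For $v\in O$, let $X_v\ni v$ attain $s_u(v)$, and put $X=\bigcup_{v\in O}X_v$. Then

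$$f(O)\le g_u(X)\le\rho(u)+\sum_{v\in O}s_u(v).$$

Finally, $\rho(u)\le g_u(\emptyset)=u(V)$. ∎

**Lemma 9.** *Starting from $u=0$, credit bundles $C_1,\dots,C_k$ at levels $y_1,\dots,y_k$, and let $L=\sum_jy_j$. Then $k\le|V|$, the final vector satisfies $u(V)\le(\beta+1)L$, and every schedule $A$ containing these bundles has $w(A)\ge L$.*

*Proof.* By Lemma 8(i) and (ii), a weakest member of each credited bundle has zero slack from then on. Thus $k\le|V|$. The bound on $u(V)$ follows from $|C_j|\le\beta+1$.

Let $S$ be the survivors of any attack on $A$, and choose $v_j\in S\cap C_j$. Put $u_j=\sum_{i\le j}y_i\mathbf 1_{C_i}$ and $u'_j=\sum_{i\le j}y_i\mathbf 1_{v_i}$. Since $u'_{j-1}\le u_{j-1}$, Lemma 8(ii) gives $s_{u'_{j-1}}(v_j)\ge y_j$. By Lemma 8(i), $\rho(u'_j)=\rho(u'_{j-1})+y_j$. As $u'_k$ is supported on $S$,

$$f(S)=g_{u'_k}(S)\ge\rho(u'_k)=L.\qquad∎$$

**Lemma 10.** *In any play against Algorithm 1, the selections $A$ and survivors $S$ satisfy $f(S)\le(\beta+1)\,w(A)$.*

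*Proof.* Algorithm 1 removes at most $\beta_t$ elements at step $t$, and every survivor has final slack zero. Lemmas 8(iii) and 9 give $f(S)\le u(V)\le(\beta+1)w(A)$. ∎

## Appendix B: Proof of Proposition 1

A slack requires two submodular minimizations, which take polynomial time [17]. By Lemma 9, a run credits at most $|V|$ bundles.

In Algorithm 3, fix $t$. The sets $C\subseteq V_t$ with $A\cup C$ feasible form a matroid: the elements of $A\cap V_t$ are free, and on $V_t\setminus A$ we have a truncation of the contraction by $A$. A greedy scan in order of decreasing slack therefore finds the best bundle.

RAP makes $O(1+\log T)$ runs. Enumeration computes $g$ and maximizes (3) in time $n^{O(\max_t\alpha_t)}$. If $\alpha_t=\beta_t+1$, then $G_t(A)=\min_{v\in A}f(v\mid S)$ on bundles, and $G_t(A)=0$ on smaller sets. It then suffices to try the empty set and, for each marginal value $y$, the cheapest bundle whose marginals are all at least $y$. The same method computes $g$.

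In Algorithm 4, induction shows that a bonus on layer $t$ lies in $[0,(T-t)\hat g]$. Each repetition lowers one entry of $\psi$ by more than $\delta$. So a call makes at most $2(1+nT^2(\beta+1)/\eta)$ recursive calls. The recursion depth is $\lceil\log_2T\rceil$. ∎

## Appendix C: Proof of Theorem 2

Put $\theta=e^{c\varepsilon}\le e$ and $R=1+c\theta$. The halting rule ensures feasibility.

**Lemma 11.** *Let $F$ be the final value of $\mathrm{Price}(z)$ against any attacker. If the policy halts, then $F\ge2c(\beta+1)z$. Otherwise $f^\star\le RF+z$.*

*Proof.* Let $P$ be the total price paid, and let $U_t\ge0$ be the maximum in (3). Step $t$ gains at least $G_t(A_t)$, so

$$P+\sum_tU_t\le F.\tag{4}$$

For $0\le x\le c\varepsilon$ we have $e^x-1\le\theta x$. The final prices $\bar p_i$ therefore satisfy

$$\sum_i\bar p_i\le z+c\theta P.\tag{5}$$

Suppose the policy halts. Then some $\bar p_i\ge(z/m)e^{c-1}$, and every $\bar p_i\ge z/m$. By (2) and $c>6$, we have $e^{c-1}-1\ge2ec^2m(\beta+1)$. So (4) and (5) give $F\ge P\ge2c(\beta+1)z$.

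Suppose it does not halt. Fix this completed run, with survivors $S$ and functions $G_t$. In a separate game, let an optimal policy face the attacker that answers each selection $O_t$ with a removal attaining $G_t(O_t)$. Let $O'_t$ be the survivors. By submodularity,

$$f^\star\le f(S)+\sum_tf(O'_t\mid S)\le F+\sum_tG_t(O_t).$$

Prices only increase, so $G_t(O_t)\le U_t+\sum_i\bar p_i\,a_i(O_t)$. The optimal policy respects the budgets. Using (4), (5) and $P\le F$,

$$f^\star\le F+(F-P)+z+c\theta P\le RF+z.\qquad∎$$

Any single selection is feasible, and $f$ is subadditive, so $g\le f^\star\le Tg$. We may assume $g>0$. Then one rehearsal uses $z\in(f^\star/4,f^\star/2]$. In either case of Lemma 11, its value is at least $f^\star/(2R)$. By Lemma 10, no rehearsal has value above $(\beta+1)f^\star$. Hence

$$L\le f^\star\le2R(\beta+1)L.$$

Now apply Lemma 11 to the real run, where $z=L/c$. If it halts, then $F\ge2(\beta+1)L\ge f^\star/R$. Otherwise $F\ge(1-1/c)f^\star/R$. Finally,

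$$\frac{R}{1-1/c}\le\theta\,\frac{c(c+1)}{c-1}\le\theta(c+3).\qquad∎$$

## Appendix D: Proof of Theorem 3

Lemma 9 gives $L\le w(A)$, so it remains to bound $f^\star$.

Let $s$ be the final slack. Let an optimal policy face the attacker that removes the $\beta_t$ selected elements of largest slack, or all of them if there are fewer. Write $O_t$ for the selections, $O=\bigcup_tO_t$, and $O'$ for the survivors. By Lemmas 8(iii) and 9,

$$f^\star\le f(O')\le(\beta+1)L+\sum_{v\in O'}s(v).\tag{6}$$

Fix $y>0$, and let $W=\{v:s(v)\ge y\}$. The number of survivors in $W$ at step $t$ is

$$e_t=\max\{0,\ |O_t\cap W|-\beta_t\}.$$

Slacks decrease during Algorithm 3, and the family of admissible bundles shrinks. So the levels are non-increasing. Let $k(y)$ be the number of bundles of level at least $y$, and let $A'$ be their union. No bundle $C\subseteq W$ has $A'\cup C$ feasible, since otherwise the algorithm would have credited another bundle of level at least $y$.

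Extend $A'$ to a maximal independent subset $I$ of $A'\cup O$, and put $D=O\setminus I$. Since $|I|\ge|O|$, we have $|D|\le|I\setminus O|\le|A'|$. For each $t$ there are two cases.

- If $|(O_t\cap W)\setminus D|\le\beta_t$, then $e_t\le|D\cap V_t|$.
- Otherwise, take a bundle $C\subseteq(O_t\cap W)\setminus D$. The set $A'\cup C$ is independent, so it must violate the bound $\alpha_t$. Hence $|A'\cap V_t|\ge\alpha_t-\beta_t\ge e_t\ge1$.

Summing over $t$,

$$|O'\cap W|\le|D|+|A'|\le2(\beta+1)k(y).\tag{7}$$

Integrate over $y>0$. Since $\int_0^\infty k(y)\,dy=L$, the sum in (6) is at most $2(\beta+1)L$. This gives the factor $3(\beta+1)$.

With no constraint across time, $D=\emptyset$. If $\alpha_t=\beta_t+1$, every step in the second case has $e_t=1$ and contains a bundle of $A'$. The term $|A'|$ in (7) can then be replaced by $k(y)$. These two observations give the other entries of the table. ∎

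## Appendix E: Proof of Theorem 4

An attacker can hold the survivors of each step to value at most $\hat g$. So $\hat g=0$ implies $f^\star=0$. Also, Lemma 10 gives $\hat g\le(\beta+1)f^\star$, since every arc lies on a complete path. Thus $T\delta\le\eta f^\star$.

Let $\mathrm{val}_I(x,H,\varphi)$ be the value of the game on $I$ from node $x$, with payoff $f(\text{survivors}\mid H)+\varphi(\text{end node})$. Monotonicity of $f$ gives

$$\mathrm{val}_I(x,H,\varphi)\le f(X\mid H)+\mathrm{val}_I(x,H\cup X,\varphi)\quad\text{for every }X.\tag{8}$$

Moreover,

$$\psi\ge\mathrm{val}_{I_2}(\cdot,H,\varphi)\quad\Longrightarrow\quad\mathrm{val}_I(x,H,\varphi)\le\mathrm{val}_{I_1}(x,H,\psi).\tag{9}$$

Indeed, the attacker can play optimally in the two games in turn, and $f(\cdot\mid H)$ is subadditive.

We prove the following by induction on $|I|$. If Plan starts at $x$ and returns new survivors $Z$ and end node $x''$, then

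$$\mathrm{val}_I(x,H,\varphi)\le d\,f(Z\mid H)+\varphi(x'')+(|I|-1)\delta.\tag{10}$$

For $|I|=1$ this holds because Algorithm 1 gives a legal response to every arc.

For $|I|>1$, both recursive calls satisfy (10) with $d-1$ in place of $d$. The premise of (9) holds for the initial $\psi$. By (8) and induction, $\zeta\ge\mathrm{val}_{I_2}(x',H,\varphi)$, so every update preserves that premise. On return, $\psi(x')\le\zeta+\delta$. Therefore

$$
\begin{aligned}
\mathrm{val}_I(x,H,\varphi)&\le(d-1)f(X\mid H)+\psi(x')+(|I_1|-1)\delta\\
&\le d\,f(X\mid H)+(d-1)f(Y\mid H\cup X)+\varphi(x'')+(|I|-1)\delta .
\end{aligned}
$$

This implies (10) for $Z=X\cup Y$.

On the whole horizon, (10) gives $(1-\eta)f^\star\le(1+\lceil\log_2T\rceil)f(Z)$. The returned play is a play against Algorithm 1, so Lemma 10 gives $L=f(Z)/(\beta+1)\le w(A)$. ∎

## Appendix F: Proof of Theorem 5

Put $\alpha=\beta+1$, and fix $\eta\in(0,1)$. Partition a ground set into *groups* of $\alpha$ elements, each declared *real* or *fake*. Mark one uniformly random element of each group, independently. Let $D$ be the set of marked elements of the fake groups. For a positive integer $n$, define

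$$h(S)=\min\Big\{n,\ |S\setminus D|+\min\{|S\cap D|,\ (1+\eta)n/\alpha\}\Big\},\qquad h^0(S)=\min\{n,|S|\}.$$

Both functions are non-decreasing and submodular, and $h\le h^0$.

**Lemma 12.** *For any fixed set $S$ and any choice of fake groups, $\Pr[h(S)\ne h^0(S)]\le e^{-\eta^2n/(3\alpha)}$.*

*Proof.* If $|S|\le n$, then $|S\cap D|$ is a sum of independent indicators with mean at most $n/\alpha$. The functions agree on $S$ unless this sum exceeds $(1+\eta)n/\alpha$, and the Chernoff bound applies. If $|S|>n$, apply this to a fixed $n$-element subset of $S$ and use monotonicity. ∎

Call a group *played* if all of its elements are selected. In our instances every selection lies within one group. We use the attacker that leaves only the marked element of a played group and erases every other selection. If $k$ real groups are played, it holds $h$ to at most $k+(1+\eta)n/\alpha$. Conversely, playing $k$ real groups guarantees $\min\{n,k\}$ against every attacker.

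**Proof of (d).** Use $n$ steps, with one group each, and $f=h$. If all groups are real, then $h=h^0$ and $f^\star=n$. If all are fake, then $f^\star\le(1+\eta)n/\alpha$. By Lemma 12 and a union bound, the two executions coincide with probability $1-o(1)$ as $n\to\infty$. Both succeed with probability at least $2/3$, so some output is valid for both. Thus $R\ge\alpha/(1+\eta)$. Let $\eta\to0$. ∎

**Proof of (c), and of (b) for motion.** Fix an integer $M$, and let $f=h$.

For (c), use $Mn$ steps with one group each, and allow $\alpha n$ elements in total. The granularity is $1/n$. Make a uniformly random set of $n$ groups real.

For motion, use $M$ routes of $n$ steps that share only the start node, with a distinct group on each arc. Make the groups of one uniformly random route real.

In both cases $f^\star=n$, and the algorithm commits before it sees a removal. By Lemma 12, with probability $1-o(1)$ it makes the choice it would make for $h^0$. That choice is independent of which groups are real, so it plays at most $n/M$ real groups in expectation. The expected value is at most $(1+\eta)n/\alpha+n/M+o(n)$. Let $n\to\infty$, and then $M\to\infty$ and $\eta\to0$. ∎

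**Proof of (a), and of (b) for matroids.**

*The instance.* Fix $q>1$, $K\ge1$ and integers $m,J$, and let $b\to\infty$. There are $m$ resources and phases $j=0,\dots,J$. Each phase has $b$ steps per resource, and each step has one group. At most $\alpha b$ elements may be selected from the groups of each resource. This is a partition matroid, and also a system of $m$ budgets of granularity $1/b$. Note that $|V|=\Theta(b)$.

Draw independent lifetimes $X_i\in\{0,\dots,J\}$ with $\Pr[X_i\ge j]=q^{-j}$. The groups of resource $i$ in phase $j$ are real exactly when $j\le X_i$. Put

$$N_j=|\{i:X_i=j\}|,\qquad\mu_j=\mathbb EN_j,\qquad M_j=\lceil K\mu_j\rceil,$$

$$\Lambda=\frac1m\sum_jq^j\mu_j=1+J\Big(1-\frac1q\Big).$$

Let $h_j$ be the function $h$ on the elements of phase $j$, with $n=bM_j$. Set $f=\sum_jq^jh_j$. Spending each resource in its last real phase shows that

$$f^\star\ge b\sum_jq^j\min\{N_j,M_j\}.\tag{11}$$

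*Later phases are hidden.* Consider an ideal execution in which queries made during phase $j$ are answered with $h^0_{j'}$ in place of $h_{j'}$ for all $j'>j$. If the policy is about to violate a constraint or its query bound in this execution, we make it stop.

Queries made before phase $j$ are then independent of that phase's marks. Condition on the lifetimes, the policy's coins and the earlier marks, and apply Lemma 12. By a union bound, the ideal and real executions differ with probability at most

$$2^{o(b)}(J+1)e^{-\eta^2b/(3\alpha)}=o(1).$$

Since $f(V)=O(b)$, their expected values differ by $o(b)$.

*The value of the ideal execution.* Let $k_{ij}$ be the number of groups of resource $i$ played in phase $j$. Fix the coins, all marks, and all lifetimes except $X_i$. Let $\bar k_{ij}$ be the counts when $X_i=J$. Whenever $X_i\ge j$, the execution through phase $j$ is the same as when $X_i=J$. Thus

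$$\mathbb E\sum_jq^jk_{ij}\mathbf 1[X_i\ge j]=\sum_j\bar k_{ij}\le b.$$

So real groups contribute at most $bm$ in expectation. Fake groups contribute at most

$$\frac{(1+\eta)b}{\alpha}\sum_jq^jM_j\le\frac{(1+\eta)b}{\alpha}\Big(Km\Lambda+\sum_jq^j\Big).$$

A policy with factor $R$ has expected value at least $\mathbb Ef^\star/R$. Using (11) and letting $b\to\infty$,

$$R\ \ge\ \frac{\frac1m\sum_jq^j\,\mathbb E\min\{N_j,M_j\}}{1+\frac{1+\eta}{\alpha}\big(K\Lambda+\frac1m\sum_jq^j\big)}.\tag{12}$$

*Matroids.* Take $q=2$ and $K=1$, and let $m\to\infty$. By the law of large numbers, the right side of (12) tends to $\Lambda/(1+(1+\eta)\Lambda/\alpha)$. Letting $J\to\infty$ and $\eta\to0$ gives $R\ge\alpha$.

*Budgets.* Take $q=1+\eta$, $K=1/\eta$, and $J=\lfloor\log_q(\eta^2m\alpha)\rfloor$, which is non-negative for large $\beta$.

Let $N'_j$ count the resources other than the first that have lifetime $j$. By symmetry and Markov's inequality,

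$$\mathbb E\min\{N_j,M_j\}\ge\mathbb E\big[N_j\mathbf 1[N_j\le M_j]\big]=\mu_j\Pr[N'_j<M_j]\ge(1-\eta)\mu_j.$$

Also, $\sum_jq^j\le q^{J+1}/\eta\le2\eta m\alpha$. Since $\eta/(1+\eta)\le\ln q\le\eta$,

$$\frac{\ln(\eta^2m\alpha)}{1+\eta}\le\Lambda\le1+\ln(m\alpha).$$

Therefore (12) gives

$$R\ge\frac{(1-\eta)\Lambda}{1+4\eta+2\Lambda/(\eta\alpha)}.$$

If $\beta\to\infty$ and $\ln m=o(\beta)$, then $\Lambda/\alpha\to0$. Hence

$$\liminf\frac{R}{\ln(m\alpha)}\ge\frac{1-\eta}{(1+\eta)(1+4\eta)}.$$

Let $\eta\to0$. ∎

## Appendix G: Proof of Proposition 7

An instance of Label Cover consists of a bipartite graph, an alphabet, and a set of allowed label pairs for each edge. The goal is to label the vertices so that as many edges as possible receive an allowed pair. By the PCP theorem and parallel repetition [18], it has no polylogarithmic approximation in quasi-polynomial time, unless NP has quasi-polynomial-time algorithms.

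Use one robot per vertex, with one route per label. A robot's routes share only its start node. Use one step for each edge $\{i,i'\}$ and each allowed pair $(\sigma,\sigma')$ for that edge. At this step, robot $i$ selects a private element if it is on route $\sigma$, and robot $i'$ does so if it is on route $\sigma'$. All other arc labels are empty.

With $\beta_t=1$ and $f(S)=|S|$, a step is worth 1 if both robots select an element, and 0 otherwise. The policy's first move fixes a labelling, and its guaranteed value is the number of edges that this labelling satisfies. ∎
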